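# Chattering in Strictly Feasible, Strictly Convex Continuous Time Problems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic continuous time problems with constant data, the identity matrix in the cost, nonnegative constraint matrices and a positive right-hand side. Such problems are strictly feasible and have a unique solution. We prove that no algorithm decides, from rational data, whether this solution has finitely many arcs, or whether two such problems have the same optimal value. More precisely, for every effectively open subset $U$ of a cube we construct a family with fixed matrices, and with right-hand side affine in the parameter, whose solution has finitely many arcs exactly on $U$. If real right-hand sides are allowed, every relatively open subset occurs. Outside $U$ the solution is Lipschitz, but it is not piecewise analytic and has no multiplier of bounded variation.

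**Key Words.** Linear-quadratic problems, continuous time optimization, strict convexity, chattering, undecidability

## 1. Introduction

We consider problems of the form

$$
\begin{array}{ll}
\text{Minimize} & \displaystyle\int_0^1\big[\tfrac12x'(t)x(t)+a'x(t)\big]\,dt\\[2mm]
\text{Subject to} & \displaystyle Bx(t)-K\int_0^tx(\tau)\,d\tau\le c,\qquad x(t)\ge0,
\end{array}\tag{1}
$$

under the following hypotheses.

(H1) $B$ and $K$ are constant matrices with nonnegative entries, and no column of $B$ is zero.

(H2) $a$ and $c$ are constant vectors, and every entry of $c$ is positive.

These are Tyndall's conditions for bottleneck problems [16], with $c\ge0$ strengthened to $c>0$. The feasible set is bounded, and a small positive constant satisfies every constraint with a uniform margin.

Andreani, Gonçalves and Silva [1] proposed a discretization for a class containing (1). In their examples they read the succession of active constraints from the discrete solutions, write an analytical solution piece by piece, and confirm it by the Karush-Kuhn-Tucker (KKT) conditions. Their duality theory is set among functions of bounded variation. We ask for which problems such an analytical solution exists.

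An *arc* is an open time interval on which the set of active constraints is constant. A solution has *finitely many arcs* if finitely many arcs cover the horizon up to finitely many points. Otherwise it *chatters*. On each arc the solution is an exponential polynomial (Proposition 2.2).

We show that there is no effective criterion for chattering, even under (H1) and (H2). For every effectively open $U\subset[0,1]^d$ there are rational $a,B,K$ and a rational affine map $s\mapsto c(s)$ such that the solution of (1) has finitely many arcs exactly when $s\in U$ (Theorem 6.1). With one more real constant in $c$, any closed subset of the cube can be the set of chattering parameters. The solutions of the rational problems we construct can nevertheless be computed in $L^2$ to any accuracy.

Finiteness results are known for narrower classes. Pullan [12] treats separated continuous linear programs, and Brunovský [5] linear-quadratic problems with linear constraints on the control alone. Wen, Lur and Lu [17] give error bounds for discretized continuous time quadratic programs. Individual chattering examples go back to Fuller [7]; see also Berkovitz and Pollard [3] and Robbins [13].

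On the algorithmic side, Fijalkow et al. [6] prove that reachability is undecidable for discrete time linear systems with nonconvex control sets. Löfberg [9] proves that global asymptotic stability of linear model predictive control is undecidable. Both results concern an unbounded number of discrete steps. Ours concerns the minimizer of one strongly convex, strictly feasible problem on $[0,1]$.

The proof makes this minimizer carry out an infinite computation. A perturbation of the chattering problem of [3] serves as a clock. It lets two registers move in turn, and the registers iterate a piecewise linear map. If the computation accepts, a small signal stops the chattering.

Several ingredients are borrowed. Simulation of machines by piecewise linear maps comes from [8, 14], alternating registers from [4], and computation at accumulating times from [2]. The device that makes our coefficients positive is in the spirit of [15]. The difficulty here is that strict feasibility prevents the constraints from forcing the computation. Optimality must force it, and the registers then act back on the clock.

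A prime denotes transposition, while dots, superscripts $(j)$ and $\partial$ denote derivatives. We write $\int x$ for the function $t\mapsto\int_0^tx$, and $\mathbf 1$ for a vector of ones. The operations $z_+=\max(z,0)$ and $z_-=(-z)_+$ act entrywise.

Section 2 collects general facts. Section 3 defines a model problem, and Section 4 analyzes its KKT conditions. Section 5 describes the two possible behaviors of its solution. The main results are in Section 6, examples in Section 7, and closing comments in Section 8.

## 2. The Linear-Quadratic Problem and Basic Results

It is convenient to work first with the problem

$$
\text{Minimize }\int_0^T\big[\tfrac12x'Qx+a'x\big]\,dt\quad\text{subject to}\quad Bx-K{\textstyle\int}x\le c,\tag{2}
$$

for $x\in L^2$. The data are constant, $Q$ is symmetric positive definite, and no signs are prescribed. Sign constraints count as rows, and some rows may be equalities. If (2) is feasible, it has a unique solution.

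A *multiplier* for a feasible $x$ is a function $w\in L^2$ such that

$$
Qx(t)+a+B'w(t)-K'\int_t^Tw\,d\tau=0\quad\text{a.e.},\tag{3}
$$

where the component belonging to an inequality is nonnegative and vanishes when that inequality is inactive. The existence of a multiplier implies optimality.

**Proposition 2.1.** *Suppose that (2) is feasible and that the equality rows of $B$ are linearly independent. Suppose that some vector $\hat x$ is annihilated by these rows and makes all other rows of $B\hat x$ negative. Then the solution is bounded and has a bounded multiplier. The bounds depend only on $Q,a,B,K,T$ and on upper bounds for $|c|$ and the optimal value.*

**Proof.** The hypothesis gives a constant $C$ with two properties. First, for every $z$ the constraints, with $\int x$ replaced by $z$, have a solution $\bar x(z)$ of norm at most $C(1+|z|)$. Second, $|w|\le C|B'w|$ whenever the inequality components of $w$ are nonnegative.

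Let $x_n$ minimize the cost plus $n/2$ times the squared $L^2$ norm of the constraint violation, and let $w_n$ be $n$ times the violation. Then $(x_n,w_n)$ satisfies (3). By weak lower semicontinuity and strong convexity, $x_n$ converges in $L^2$ to the solution.

Put $p_n=K'\int_t^Tw_n$. The second property gives $|\dot p_n|\le C_1(1+|x_n|+|p_n|)$, so the $p_n$ are uniformly bounded by Gronwall's inequality. With $\bar x=\bar x(\int x_n)$ we have $w_n'B(x_n-\bar x)\ge0$, and hence
$$(Qx_n+a-p_n)'(x_n-\bar x)\le0.$$
Thus the $x_n$, and then the $w_n$, are uniformly bounded.

A weak-star limit of the $w_n$ satisfies (3) and the sign conditions. Complementarity follows from $\int_0^Tw_n'(Bx_n-K\int x_n-c)\,dt=\|w_n\|_2^2/n\to0$. $\square$

**Proposition 2.2.** *If the solution of (2) has a multiplier, then on each arc its components are exponential polynomials.*

**Proof.** Keep only the rows active on the arc, and put $G(z)=Bz-K$. Differentiating these rows and (3) gives
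$$G(\partial)x=0,\qquad \partial x=G(-\partial)'w$$
in distributions.

Let $G_1$ be a maximal set of rows of $G$ that are independent over $\mathbb R(z)$. The matrix $G_1(z)G_1(-z)'$ is positive definite for all but finitely many imaginary $z$. We may therefore define
$$\Pi(z)=I-G_1(-z)'\big[G_1(z)G_1(-z)'\big]^{-1}G_1(z),$$
with $\Pi=I$ if $G_1$ is empty. Then $\Pi(z)G(-z)'=0$, and $I-\Pi=EG$ for a rational matrix $E$.

If the polynomial $m$ is a common denominator of $\Pi$ and $E$, we obtain $\partial\,m(\partial)x=(m\Pi)(\partial)\,\partial x=0$. $\square$

The next result brings (2) to the form (1).

**Proposition 2.3.** *Let $T,a,B,K$ and $Q^{1/2}$ in (2) be rational, and let $c=c(s)$ be a rational affine function of $s\in[0,1]^d$. Let the first row be an inequality. Suppose that, with and without this row, the problem has solutions and multipliers bounded uniformly in $s$.*

*Then there is a family (1) satisfying (H1) and (H2), with fixed integer matrices, a fixed rational cost vector and a rational affine right-hand side, which has the following properties after time is rescaled.*

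*(a) Its solution is $(M\mathbf 1+\tfrac12Q^{1/2}x,\ M\mathbf 1-\tfrac12Q^{1/2}x,\ 1,\ 1+t)$, where $x$ solves (2) and $M$ is a constant. This remains true, as do (H1) and (H2), if the first row is deleted in both problems.*

*(b) The two solutions have the same arcs.*

*(c) A fixed linear map takes each of its multipliers to a multiplier of (2).*

**Proof.** Rescale so that $T=1$ and $Q=I$, and write each equality as two inequalities. Let the positive integer $M$ bound the entries of $x$ and $c$. Put $|B|=B_++B_-$ and $|K|=K_++K_-$. For nonnegative variables $x^+,x^-,z_1,z_2$ impose

$$
\begin{aligned}
&2B_+x^++2B_-x^-+2Mz_1\mathbf 1+2Mz_2|K|\mathbf 1-2{\textstyle\int}(K_+x^++K_-x^-)\\
&\qquad\le c+2M\big(|B|\mathbf 1+|K|\mathbf 1+\mathbf 1\big),
\end{aligned}\tag{4}
$$
$$
x^++x^-\le2M\mathbf 1,\qquad z_1\le1,\qquad z_2-{\textstyle\int}z_1\le1.\tag{5}
$$

Take the identity as the cost matrix, and the linear cost
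$$\tfrac12a'(x^+-x^-)-\Gamma(\mathbf 1'x^++\mathbf 1'x^-+z_1+z_2).$$
Then (H1) and (H2) hold. Multiplying the rows by a positive integer makes the matrices integral.

At the point in (a), all variables are positive, (5) holds with equality, and (4) has the same slack as (2). The equations (3) for $x^+$ and $x^-$ differ by the equation (3) of the original problem, with $w$ equal to twice the multiplier of (4).

Given a bounded multiplier of (2), the remaining equations determine the multipliers of (5). Each is at least $\Gamma$ minus a constant independent of $s$, once $\Gamma$ is large. So the point is optimal for a large integer $\Gamma$, and (a)–(c) follow. $\square$

A continuous function on a compact interval has a *finite sign pattern* if the interval splits into finitely many subintervals, inside each of which the function is positive, negative or identically zero.

**Lemma 2.4.** *Let $f^{(k-1)}$ be Lipschitz on a compact interval. If $P(\partial)f\le0$ a.e. for a real monic polynomial $P$ of degree $k$, then $f$ has a finite sign pattern.*

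**Proof.** Near any point, $P(\partial)$ has a fundamental system whose leading Wronskians are positive. Pólya's factorization [11] then gives
$$P(\partial)=\rho_k\,\partial\,\rho_{k-1}\cdots\partial\,\rho_0$$
with smooth positive functions $\rho_j$. A Lipschitz function whose derivative has a constant weak sign on each of finitely many subintervals is piecewise monotone, so it has a finite sign pattern. Apply this $k$ times and use compactness. $\square$

## 3. The Recursion and the Model Problem

A set $U\subset[0,1]^d$ is *effectively open* if it is the union of a recursively enumerable family of cubes

$$
\{s\in[0,1]^d:\ \|s-2^{-k}j\|_\infty<2^{-k}\},\qquad j\in\{0,\dots,2^k\}^d.\tag{6}
$$

Using rational open boxes instead gives the same notion. The next lemma is a version of the simulations in [8, 14].

**Lemma 3.1.** *Let $U$ be effectively open. There are a rational $\nu\times\nu$ matrix $V$ and a rational affine map $\xi_0:[0,1]^d\to[0,1]^\nu$ with the following property. If $\xi_0=\xi_0(s)$ and $\xi_{n+1}=(V\xi_n)_+$, then $s\in U$ if and only if $(\xi_n)_1>0$ for some even $n$.*

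**Proof.** Counter machines are universal [10]. Take one that runs forever and enumerates the cubes of $U$. Give it variables $\rho,o\in[0,1]$ and $\pi\in[0,1]^d$, with $o=0$ initially, and the additional instructions
$$
(\rho,\pi)\leftarrow(1,0),\qquad \rho\leftarrow\rho/2,\qquad \pi_i\leftarrow\min(1,\pi_i+\rho),\qquad o\leftarrow(\rho-\|s-\pi\|_\infty)_+ .
$$
For each cube (6) the machine builds $\rho=2^{-k}$ and $\pi=2^{-k}j$, and then executes the last instruction. Thus $o$ is positive at some time exactly when $s\in U$.

Store a counter of value $n$ as $2^{-n}$, and the current instruction as a rational number in $[0,1]$. A configuration, including $s$ and a constant coordinate $1$, is then a point of a unit cube. It lies in one of finitely many disjoint compact rational polytopes $C_j$. These are specified by the instruction and, for a zero test, by whether the counter coordinate equals $1$ or is at most $1/2$.

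On $C_j$, one step is a map $G_j$ built from rational linear operations and positive parts. Let $\Delta_j$ be the sum of the violations of the inequalities defining $C_j$. For a large integer $M$, the expression
$$\sum_j(G_j-M\Delta_j\mathbf 1)_+$$
performs the step at every configuration.

Arrange this expression as a composition of an even number of layers $z\mapsto(V_lz)_+$, carrying each signed intermediate value as its positive and negative parts. Let $V$ be the cyclic block matrix with blocks $V_l$. Put the initial configuration in the first block of $\xi_0$, with $o$ as first coordinate, and put zero in the other blocks. $\square$

Fix $U$, $V$ and $\xi_0$, and set

$$
T=20,\qquad\gamma=10^{-16},\qquad\Lambda=2/\gamma,\qquad\delta=\gamma^2/(2\nu+1).
$$

For $R=(R_0,\dots,R_\nu)$, let $\bar R$ be the mean of its entries and let $\hat R=(R_k-R_0)_{k=1}^\nu$. Define the linear forms

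$$
f_0(R)=\delta\bar R,\qquad f_k(R)=\delta\big(\bar R+\kappa(V\hat R)_k\big)\quad(1\le k\le\nu),\qquad f_*(R)=\delta(\bar R+\kappa\hat R_1).
$$

The rational number $\kappa>0$ is chosen so small that all their coefficients are positive. The coefficients of each form add up to $\delta$.

Put $F_k=\max(f_0,f_k)$ for $0\le k\le\nu$. The map $F$ is monotone, and $\widehat{F(R)}=\delta\kappa(V\hat R)_+$. Define

$$
Z_{-1}=\delta\mathbf 1,\qquad Z_0=\delta\big(\mathbf 1+(0,\xi_0(s))\big),\qquad Z_{n+1}=F(Z_n)\quad(n\ge0).
$$

For $n\ge0$ the entries of $Z_n$ lie in $[\delta^{n+1},2\delta^{n+1}]$, and $\hat Z_n$ is a positive multiple of $\xi_n$. Hence

$$
Z_n\ge F(Z_{n-1}),\qquad 0<Z_{n-1}-Z_{n+1}\le\gamma^{n+1}\mathbf 1\qquad(n\ge0),\tag{7}
$$
$$
s\in U\iff f_*(Z_n)-(Z_{n+1})_0>0\ \text{ for some even }n\ge0.\tag{8}
$$

We now define the model problem $M(s)$. Let $\varepsilon>0$ be a small rational number and put $\eta=\varepsilon^6$. Throughout, $i\in\{0,1\}$ and $0\le k\le\nu$.

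The decision variables are the scalars $u,y_1,h_1,h_2,v_0,v_1$, the vectors $r^0,r^1\in\mathbb R^{\nu+1}$, and the *rectifiers* listed below. They are subject to three equalities,

$$
y_1=1+{\textstyle\int}u,\qquad h_1={\textstyle\int}h_2,\qquad h_2=\eta{\textstyle\int}(h_1+\zeta).\tag{9}
$$

We use the abbreviations

$$
y={\textstyle\int}y_1,\qquad h={\textstyle\int}h_1,\qquad A_i=A_i(0)-{\textstyle\int}(\varphi_i+v_i),\qquad R^i=R^i(0)-{\textstyle\int}r^i,
$$

where $A_0(0)=2$, $A_1(0)=1/64$, $R^0(0)=Z_{-1}$ and $R^1(0)=Z_0$.

Each rectifier $x_j$ has an *argument* $\ell_j$ and a *weight* $\omega_j$. It is subject to $x_j\ge0$ and $x_j\ge\ell_j$. There is one rectifier for each argument in the following table.

| Name | Argument | Weight |
|---|---|---|
| $\varphi_0,\ \varphi_1$ | $y-h,\quad -y-h$ | $1$ |
| $\alpha_i,\ \tilde\alpha_i$ | $A_i,\quad -A_i$ | $\varepsilon$ |
| gates $g_i$ | $A_i-2\alpha_{1-i}$ | $\varepsilon^2$ |
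| holding terms | $R^i_k,\quad -R^i_k$ | $\varepsilon^3$ |
| penalties | $f_l(R^{1-i})-R^i_k$, for $l\in\{0,k\}$ | $\Lambda\varepsilon^3$ |
| $\zeta$ | $\sigma:=f_*(R^1)-R^0_0$ | $\varepsilon^4$ |

The remaining constraints are

$$
v_i\ge0,\qquad r^i_k\ge0,\qquad r^i_k\le g_i,\qquad r^i_k\le\varphi_0+\varphi_1.\tag{10}
$$

If $X$ lists all decision variables other than $u$, the cost is

$$
\int_0^T\Big[\tfrac12u^2+\tfrac\eta2|X|^2+\sum_j\omega_jx_j\Big]dt .
$$

This is a problem of the form (2). The parameter $s$ enters only through $Z_0$, hence affinely and only in the right-hand side. We take $\zeta\ge\sigma$ as the first row, and write $M^-(s)$ for the problem without it.

The function $y$ is the clock. The reservoirs $A_i$ turn its oscillations into alternating openings of the gates $g_i$. The registers $R^i$ descend through the points $Z_n$. The signal $\sigma$ detects acceptance, and $h$ then opens a dead zone around $y=0$.

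From now on $\varepsilon$ is sufficiently small. The constants in $O(\cdot)$ are independent of $\varepsilon$, $s$ and $t$.

## 4. Karush-Kuhn-Tucker Conditions (KKT)

In Sections 4 and 5 all variables refer to the solution of $M(s)$ or of $M^-(s)$. Let $w_j$ be the multiplier of $x_j\ge\ell_j$, with $w_\zeta=0$ in $M^-(s)$. Put

$$
p_i(t)=\int_t^T\sum_jw_j\frac{\partial\ell_j}{\partial A_i}\,d\tau,\qquad q^i_k(t)=\int_t^T\sum_jw_j\frac{\partial\ell_j}{\partial R^i_k}\,d\tau,
$$
$$
\bar r_i=\min(g_i,\varphi_0+\varphi_1),\qquad \mathcal L(z)=z^4-\eta z^2.
$$

**Lemma 4.1.** *For fixed small $\varepsilon$, both problems have Lipschitz solutions and bounded multipliers, and the solutions and multipliers are bounded uniformly in $s$. The multiplier can be chosen so that the following hold.*

*(a) We have $\int_0^Tu^2\le3$ and $\int_0^T(\varphi_0+\varphi_1)\le3/2$. The functions $y,\dot y,\ddot y,R^i$ are $O(1)$. The functions $h,\dot h,\ddot h$ are nonnegative and $O(\varepsilon^3)$.*

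*(b) Each rectifier satisfies $x_j=(\ell_j)_+$ and $0\le w_j\le(1+O(\varepsilon))\omega_j$. Moreover $w_j=0$ where $\ell_j<0$, and $w_j=(1+O(\varepsilon))\omega_j$ where $\ell_j>0$. The only exception is $\zeta$ in $M^-(s)$, where $\zeta\equiv0$ and so $h\equiv0$.*

*(c) We have $v_i=(p_i)_+/\eta$ and $r^i_k=\min\big(\bar r_i,(q^i_k)_+/\eta\big)$.*

*(d) For every choice of multiplier,*
$$\mathcal L(\partial)y=w_{\varphi_1}-w_{\varphi_0},\qquad \ddot y(T)=0,\qquad y^{(3)}(T)=\eta\dot y(T).$$

**Proof.** Take $y=t(1-t/2)_+^2$, $v=0$, $r=0$ and $x_j=(\ell_j)_+$. Then $\sigma<0$ and $h=0$. This point is feasible and has cost $4/3+O(\varepsilon)\le3/2$.

All terms of the cost are nonnegative. This gives the two integral bounds, as well as $\|X\|_2=O(\varepsilon^{-3})$. With (9) and (10) we obtain (a), except for the bound on $\ddot y$. We also obtain $-O(\varepsilon^{-3})\le A_i\le2$. Hence
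$$\eta(\ell_j)_+=O(\varepsilon)\,\omega_j\quad\text{for all }j.$$

Proposition 2.1 applies, with $\hat x$ equal to $1$ in the entries of $v$ and $r$, to $2$ in the rectifiers, and to $0$ elsewhere. Equation (3) for $v$ and $r$ gives (c). For $u$ and $y_1$ it gives

$$
u(T)=0,\qquad \dot u=\eta\dot y+\int_t^T(w_{\varphi_0}-w_{\varphi_1})\,d\tau,\tag{11}
$$

which proves (d).

We next normalize the multiplier. If $r^i_k\ge0$ and $r^i_k\le g_i$ are both active, then so is their sum $g_i\ge0$. The common part of their multipliers can therefore be transferred to that constraint. The same applies to $r^i_k\le\varphi_0+\varphi_1$. After these transfers, the multipliers of the two upper bounds on $r^i_k$ are at most $|q^i_k|$.

If $w_j^0$ is the multiplier of $x_j\ge0$, equation (3) for $x_j$ reads

$$
w_j+w^0_j=\omega_j+\eta x_j+E_j,\tag{12}
$$

where $E_j$ comes from the other rows containing $x_j$ or $\int x_j$. Since $w_j>0$ implies $x_j=\ell_j$, we have $w_j\le(1+O(\varepsilon))\omega_j+|E_j|$. Put $N=\|w_{\varphi_0}\|_\infty+\|w_{\varphi_1}\|_\infty$, and go up the table.

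1. Let $m_1,m_2$ be the multipliers of the last two equalities in (9). They satisfy
$$m_1=-\eta h_1+\int_t^T(\eta m_2+w_{\varphi_0}+w_{\varphi_1}),\qquad m_2=-\eta h_2+\int_t^Tm_1.$$
Thus $E_\zeta=-\eta\int_t^Tm_2=O(\eta+\eta N)$.
2. For holding terms and penalties, $E_j=0$. Hence $q^i_k=O(\varepsilon^3+\eta N)$.
3. By the normalization, $E_{g_i}=O(\varepsilon^3+\eta N)$.
4. We have $E_{\tilde\alpha_i}=0$ and $E_{\alpha_i}=-2w_{g_{1-i}}=O(\varepsilon^2+\eta N)$. Hence $p_i=O(\varepsilon+\eta N)$.
5. Finally, $E_{\varphi_i}=-p_i+O(\varepsilon^3+\eta N)=O(\varepsilon+\eta N)$.

It follows that $N\le2+O(\varepsilon+\eta N)$. So $N\le3$, and $E_j=O(\varepsilon)\omega_j$ for all $j$.

The right side of (12) is therefore positive, and one of the lower bounds on $x_j$ is active. This proves (b). Now (11) bounds $\ddot y$. The Lipschitz property follows from (b), (c), (9) and (11). $\square$

**Lemma 4.2.** *The solution has the following properties.*

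*(a) If $y(t)=0$, then either $\dot y(t)\ddot y(t)<0$ or $y\equiv0$ on $[t,T]$.*

*(b) The set where $v_i>0$ is an initial subinterval of $[0,1/100]$, possibly empty.*

*(c) If $\int_0^T\varphi_i\le A_i(0)$, then $A_i(5)\ge0$.*

*(d) We have $y>0$ on $(0,1)$. On $[0,1/100]$ we have $g_0>1/20>\varphi_0+\varphi_1$, and the argument of $g_1$ is negative.*

**Proof.** (a) Let $\Psi=\dot y\ddot y-y(y^{(3)}-\eta\dot y)$. Then $\Psi(T)=0$ and
$$
\dot\Psi=\ddot y^2+\eta\dot y^2+y(w_{\varphi_0}-w_{\varphi_1})\ge\eta\dot y^2,
$$
because $h\ge0$. At a zero $t$ of $y$ this gives $-\dot y(t)\ddot y(t)\ge\eta\int_t^T\dot y^2$.

(b) By Lemma 4.1(b), $-\dot p_i=\varepsilon(\operatorname{sgn}A_i+O(\varepsilon))$ where $A_i\ne0$, and $|\dot p_i|\le\varepsilon(1+O(\varepsilon))$ a.e. The function $A_i$ is nonincreasing.

On the final interval where $A_i<0$ we have $p_i\le0$, so $v_i=0$. Where $A_i=0$ we also have $v_i=0$. On the initial interval where $A_i>0$, the function $p_i$ decreases at a rate of at least $\varepsilon/2$.

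If $A_i$ and $p_i$ were both positive at time $1/100$, then $\int_0^{1/100}v_i\ge10^{-4}\varepsilon/(4\eta)>2$. This contradicts $A_i(1/100)>0$.

(c) Suppose $A_i(5)<0$. Then $p_i\le\varepsilon(5-15+O(\varepsilon))<0$ on $[0,5]$, so $v_i\equiv0$. But then $A_i(5)=A_i(0)-\int_0^5\varphi_i\ge0$.

(d) From $\int_0^Tu^2\le3$ we get $|y(t)-t|\le t^{3/2}$. This gives the claims about $y$ and $\varphi_0+\varphi_1$. Part (c) applies to $i=0$, so on $[0,1/100]$
$$
A_0\ge\int_{1/100}^1\varphi_0\,dt\ge\int_{1/100}^1(t-t^{3/2})\,dt-O(\varepsilon^3)>\frac1{12}.
$$
Since $A_1\le1/64$, the claims about the gates follow. $\square$

## 5. Chattering and Finiteness Results

The behavior of the solution depends on whether the product $hy$ vanishes identically. Lemmas 5.1–5.3 treat the case where it does, and Lemma 5.4 the case where it does not.

**Lemma 5.1.** *Suppose $hy\equiv0$. There is $t_*<5$ such that $y=0$ on $[t_*,T]$, and the zeros of $y$ in $[0,t_*)$ are simple and form an infinite sequence $0=t_0<t_1<\cdots$ converging to $t_*$.*

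*Put $J_n=(t_n,t_{n+1})$, $L_n=|J_n|$ and $S_n=\int_{J_n}|y|$. On $J_n$ the function $y$ has the sign $(-1)^n$, and $|y^{(4)}+(-1)^n|\le0.01$ a.e. Moreover,*
$$
1\le L_0\le2.9,\qquad 2.9\le\frac{L_n}{L_{n+1}}\le6,\qquad\frac{L_n^5}{490}\le S_n\le\frac{L_n^5}{79},\qquad\sup_{J_n}|y|\le\frac{L_n^4}{20}.
$$

**Proof.** By Lemma 4.1, $y^{(4)}=-(1+O(\varepsilon))\operatorname{sgn}y$ where $y\ne0$. Let $t_*=\sup\{t:y(t)\ne0\}$. By Lemma 4.2(a), the zeros in $[0,t_*)$ are simple. They divide $[0,t_*)$ into finitely or infinitely many intervals, which we call *lobes*.

Take a lobe with right endpoint $b$ and length $L$, and put $Y(\tau)=|y(b-\tau)|$ on $[0,L]$. Then
$$
Y=P-I,\qquad I(\tau)=\frac16\int_0^\tau\rho(z)(\tau-z)^3\,dz,\qquad0.99\le\rho\le1.01,
$$
where $P$ is the cubic Taylor polynomial of $Y$ at $0$. Since $Y(L)=0$, we have $P(L)=I(L)>0$. This excludes $b=t_*<T$, which would give $P=0$.

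If $b<t_*$, Lemma 4.2(a) gives $\dot Y(0)>0$ and $\ddot Y(0)>0$. If $b=T$, Lemma 4.1(d) gives $P(\tau)=Y(0)+\dot Y(0)(\tau+\eta\tau^3/6)$.

In both cases $\ddot Y(0)\ge0>\ddot Y(L)$. Since $\ddot Y$ is concave, $Y^{(3)}(L)<0$. If a tilde refers to the preceding lobe, then

$$
\tilde P^{(j)}(0)=-Y^{(j)}(L),\qquad j=1,2,3.\tag{13}
$$

So on every lobe with $b<t_*$, the polynomial $P$ has nonnegative coefficients and $P(0)=0$.

It follows that on every lobe
$$
P^{(3)}L^3/6\le P(L),\qquad L\dot P(L)\le3P(L).
$$
Indeed, either the coefficients of $P$ are nonnegative, or $b=T$ and both left sides are negative.

The first inequality gives $P^{(3)}\le0.2525L$, and hence $-Y^{(3)}(L)\ge0.7375L$. By (13), $0.2525\tilde L\ge0.7375L$, so $\tilde L\ge2.9L$. The second inequality gives
$$
-\dot Y(L)\ge\dot I(L)-\frac{3I(L)}L=\frac1{2L}\int_0^L\rho(z)\,z(L-z)^2\,dz\ge\frac{0.99L^3}{24}.
$$
Since $\dot y(0)=1$, we get $L_0\le2.9$. Therefore $t_*\le2.9\sum_{n\ge0}2.9^{-n}<5$. No lobe can then end at $t_*$, so there are infinitely many lobes. Lemma 4.2(d) gives $L_0\ge1$.

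By (13), $\tilde P^{(j)}(0)\le I^{(j)}(L)\le1.01L^{4-j}/(4-j)!$. Also $\tilde P(\tilde L)\ge0.99\tilde L^4/24$. The ratio $\lambda=\tilde L/L$ thus satisfies
$$0.99\lambda^4\le1.01(4\lambda+6\lambda^2+4\lambda^3),$$
which forces $\lambda\le6$.

Finally, $I(L)(\tau/L)^3\le P(\tau)\le I(L)\tau/L$. This gives $Y\le1.01L^4/24$ and
$$
\frac1{24}\int_0^L\rho(z)\,z(L-z)^3\,dz\le\int_0^LY\le\frac1{24}\int_0^L\rho(z)(L+z)(L-z)^3\,dz .
$$
The left side is at least $0.99L^5/480$, and the right side is at most $1.01L^5/80$. $\square$

**Lemma 5.2.** *Suppose $hy\equiv0$. Then $[0,t_*)$ is the union of consecutive intervals $W_0,D_0,W_1,D_1,\dots$ such that $g_i$ vanishes on $[0,T]$ outside the intervals $W_n$ with $n\equiv i\pmod2$. If $e_n$ is the right endpoint of $W_n$ and $n\equiv i\pmod 2$, then*

$$
|D_n|\ge\gamma\,(t_*-e_n),\qquad\int_{W_n}\min(\bar r_i,\ e_n-t)\,dt\ge\gamma^{n+1}.\tag{14}
$$

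**Proof.** Here $\varphi_0=y_+$ and $\varphi_1=y_-$. Lemma 5.1 gives $S_{n+1}\le S_n/30$ and $S_1\le1/79$, so $\int_0^T\varphi_1<1/64$. By Lemma 4.2(b) and (c), each $A_i$ is a nonnegative constant on $[t_*,T]$.

If this constant were positive, then $p_i$ and $v_i$ would be positive on all of $[0,T)$, contrary to Lemma 4.2(b). Hence
$$A_i(t)=\int_t^T\varphi_i\,d\tau\qquad\text{for }t\ge1/100 .$$

Put $b_n=S_n+S_{n+2}+\cdots$, so that $b_{n+1}\le b_n/30$. Let $i\equiv n$, and consider $J_n$. For $n=0$ omit $[0,1/100]$, which is covered by Lemma 4.2(d).

On this interval $A_{1-i}=b_{n+1}$, while $A_i$ decreases strictly from a value above $2b_{n+1}$ to $b_{n+2}<b_{n+1}/2$. Define
$$D_n=\{t\in J_n:\ b_{n+1}/2\le A_i(t)\le2b_{n+1}\}.$$
Within $J_n$, only $g_i$ is positive before $D_n$, neither gate is positive on $D_n$, and only $g_{1-i}$ is positive after it. Let $W_0$ be the interval before $D_0$, and let $W_n$ be the interval between $D_{n-1}$ and $D_n$.

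We have $\int_{D_n}|y|\ge S_{n+1}\ge6^{-5}L_n^5/490$. Together with $|y|\le L_n^4/20$ on $J_n$ and $t_*-e_n\le2L_n$, this gives the first inequality in (14).

On the part of $W_n$ after $\max(t_n,1/100)$ we have $\dot g_i=-|y|$. There $g_i$ decreases to zero from a value $G_n\ge6^{-5n}/980$. Indeed, $G_0>1/20$, and $G_n=b_n-2b_{n+1}\ge S_n/2$ for $n\ge1$.

Since $g_i\le2$ and $|y|\le4$, we have $g_i|y|/4\le\bar r_i\le2$. Thus $\int_{W_n}\bar r_i\ge m:=G_n^2/8$. The times $t\le e_n-m/4$ contribute at least $m/2$ to this integral, and for them $\min(\bar r_i,e_n-t)\ge m\bar r_i/8$. The integral in (14) is therefore at least
$$m^2/16=G_n^4/1024\ge\gamma^{n+1}.\qquad\square$$

The next lemma shows that the computation is exact, although the clock is known only approximately.

**Lemma 5.3.** *Suppose $hy\equiv0$. On $W_n$, with $i\equiv n\pmod2$, the register $R^i$ decreases from $Z_{n-1}$ to $Z_{n+1}$ while $R^{1-i}=Z_n$. Both registers are constant on $D_n$ and vanish on $[t_*,T]$. Consequently $\sigma=0$ on $[t_*,T]$, and $\sigma$ takes a positive value if and only if $s\in U$.*

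**Proof.** We characterize the registers as the unique solution of a smaller problem, and then solve that problem.

For holding terms and penalties, $E_j=0$ in (12). So $(w_j-\eta x_j)/\omega_j$ is a subgradient of $z\mapsto z_+$ at $\ell_j$. Collect the contributions of the terms $\eta x_j$ and of $w_\zeta$ to $-\dot q/\varepsilon^3$ in a function $\beta(t)=O(\varepsilon)$. Then $-\dot q/\varepsilon^3$ is a subgradient, at $R(t)$, of the convex function

$$
\Phi_t(R)=\sum_{i,k}\Big[|R^i_k|+\beta^i_k(t)R^i_k+\Lambda\sum_{l\in\{0,k\}}\big(f_l(R^{1-i})-R^i_k\big)_+\Big].
$$

Now regard $\beta$ and $\bar r_i$ as given functions. The subgradient relation, $q(T)=0$ and Lemma 4.1(c) are sufficient conditions for $r$ to minimize
$$\int_0^T\big[\tfrac\eta2|r|^2+\varepsilon^3\Phi_t(R)\big]\,dt\quad\text{subject to}\quad0\le r^i_k\le\bar r_i .$$
This minimizer is unique. It therefore suffices to construct a pair $(r,q)$ that satisfies the same conditions and has the stated behavior.

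*The speeds.* Let $i\equiv n$. For a time $\theta$ in the closure of $W_n$, put
$$
r^i_k(t)=\min\Big(\bar r_i(t),\ \frac{\varepsilon^3}\eta\int_t^\theta(1+\beta^i_k)\,d\tau\Big)\qquad\text{for }t\in W_n,\ t\le\theta,
$$
and $r^i_k=0$ on the rest of $W_n$. The integral of this function over $W_n$ is continuous in $\theta$. It is zero at the left endpoint, and at least $\gamma^{n+1}$ at $\theta=e_n$ by (14). By (7), it equals $(Z_{n-1}-Z_{n+1})_k$ for some $\theta=\theta_{n,k}$. Set $r^i=0$ outside these intervals $W_n$.

The resulting registers have the stated behavior and are positive on $[0,t_*)$. By (7) and the monotonicity of $F$, all penalty arguments are nonpositive.

*The subgradients.* Choose $l\in\{0,k\}$ with $f_l(Z_n)=(Z_{n+1})_k$. The corresponding penalty argument vanishes on $[\theta_{n,k},e_n]\cup D_n$, so any subgradient coefficient in $[0,\Lambda]$ is admissible there. Use $1+\beta^i_k$ on $[\theta_{n,k},e_n]$ and a constant $\mu_{n,k}\in[0,\Lambda]$ on $D_n$. Set all other penalty coefficients to zero. On $[0,t_*)$ we must then have

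$$
-\dot q^i_k/\varepsilon^3=1+\beta^i_k-\mu^i_k(t)+\chi^i_k(t).\tag{15}
$$

Here $\mu^i_k$ is the coefficient just described, and $\chi^i_k$ comes from the penalties on $R^{1-i}$. We have $0\le\chi^i_k\le(2\nu+1)\Lambda\delta\le1/4$. Also $\chi^i_k=0$ on $W_n\cup D_n$ when $n\equiv i$.

We require the integral of (15) over $[e_n,\theta_{n+2,k}]$ to vanish, that is,
$$
\mu_{n,k}=\frac1{|D_n|}\int_{e_n}^{\theta_{n+2,k}}(1+\beta^i_k+\chi^i_k)\,dt .
$$
The right side is a continuous function of $(\mu_{n+1,0},\dots,\mu_{n+1,\nu})\in[0,\Lambda]^{\nu+1}$. By (14), its values lie in $[0,2/\gamma]=[0,\Lambda]$. Any finite number of these equations can be solved backwards, so by compactness they have a common solution.

On $[t_*,T]$ use $-\beta^i_k$ as the subgradient of $|R^i_k|$ at zero, and put $q=0$. Integrating (15) backwards from $t_*$ gives $q^i_k=0$ on $[\theta_{n,k},e_n]$, and
$$q^i_k(t)=\varepsilon^3\int_t^{\theta_{n,k}}(1+\beta^i_k)\,d\tau$$
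earlier in $W_n$. Outside these intervals $\bar r_i=0$. So the formula for $r$ in Lemma 4.1(c) holds, and the construction is complete.

*The signal.* The function $\sigma$ is nondecreasing on $W_n$ for even $n$, nonincreasing on $W_n$ for odd $n$, and constant on each $D_n$. For even $n$ its value on $D_n$ is $f_*(Z_n)-(Z_{n+1})_0$. Now apply (8). $\square$

**Lemma 5.4.** *If $hy\not\equiv0$, the solution has finitely many arcs.*

**Proof.** This case occurs only in $M(s)$. We subdivide $[0,T]$ finitely many times, until the activity of every constraint is constant inside each piece. By (9) and (10),

$$
\mathcal L(\partial)h=\eta\dot\zeta,\qquad|\dot\zeta|\le|\dot\sigma|\le\varphi_0+\varphi_1.\tag{16}
$$

*Step 1: the clock.* Let $\bar t$ be a zero of $y-h$.

Suppose $h(\bar t)=0$. Then $h=0$ on $[0,\bar t]$ and $\dot h(\bar t)=0$. We must have $\dot y(\bar t)\ne0$, since otherwise Lemma 4.2(a) would give $hy\equiv0$. So the zero is isolated.

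Suppose $h(\bar t)>0$. Then $\varphi_1$ and $w_{\varphi_1}$ vanish near $\bar t$. There, by Lemma 4.1 and (16),
$$\mathcal L(\partial)(y-h)\le-w_{\varphi_0}+\eta\varphi_0\le0 .$$

By Lemma 2.4 and compactness, $y-h$ has a finite sign pattern. The same argument applies to $-y-h$. Subdivide accordingly, and also at $1/100$. On each piece at most one $\varphi_i$ is nonzero.

*Step 2: the other rectifiers.* The functions $A_i$ are monotone. Lemma 4.2 takes care of the constraints $v_i\ge0$, and of the gates on $[0,1/100]$. On each later piece at most one $A_i$ varies, so the gate arguments are monotone. Subdivide so that all these signs are constant.

The two gates are never positive together, since this would give $A_0>2A_1>4A_0>0$. Hence on each piece one register is constant and the other is nonincreasing. The forms $f_l$ and $f_*$ have positive coefficients, so all remaining arguments are monotone. Subdivide so that their signs are constant too.

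*Step 3: the speed limit.* Only the constraints on $r$ remain. On a piece where $\bar r_i\equiv0$ their activity is already constant. Consider a piece where $g_i>0$ and $\varphi:=\varphi_0+\varphi_1>0$.

If the piece lies in $[0,1/100]$, then $\varphi<g_i$. Otherwise $\dot g_i=\lambda\varphi$ with a constant $\lambda\in\{-1,0,2\}$. Moreover $\varphi=\pm y-h$, so $\mathcal L(\partial)\varphi\le0$ as in Step 1.

Let $P(z)=z\,(\mathcal L(z)-\mathcal L(\lambda))/(z-\lambda)$. Since $\partial(\varphi-g_i)=(\partial-\lambda)\varphi$ and $\mathcal L(\lambda)\ge0$, we have
$$P(\partial)(\varphi-g_i)=\mathcal L(\partial)\varphi-\mathcal L(\lambda)\varphi\le0 .$$
By Lemma 2.4 we may assume that the sign of $\varphi-g_i$ is constant. In all cases $\bar r_i$ has a Lipschitz constant $O(1)$.

*Step 4: the speeds.* On such a piece $R^{1-i}$ is constant. Fix $k$. If $R^i_k$, or one of the arguments $f_l(R^{1-i})-R^i_k$, vanishes identically, then $r^i_k\equiv0$.

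Otherwise let $j$ be the number of these penalty arguments that are positive. Lemma 4.1(b) gives
$$
-\dot q^i_k/\varepsilon^3=\operatorname{sgn}R^i_k-j\Lambda+\chi+O(\varepsilon),\qquad0\le\chi\le1/4 .
$$
Thus $\dot q^i_k/\eta$ has a constant sign and modulus at least $\varepsilon^{-3}/2$. Both $q^i_k$ and $q^i_k/\eta-\bar r_i$ are strictly monotone. By Lemma 4.1(c), two more subdivision points suffice for this $k$. $\square$

## 6. Universality and Undecidability

**Theorem 6.1.** *Let $U\subset[0,1]^d$ be effectively open. There are integer matrices $B,K$, a rational vector $a$ and a rational affine map $c(s)$ such that, for every $s\in[0,1]^d$, problem (1) satisfies (H1) and (H2), has a Lipschitz solution with a bounded multiplier, and has the following properties.*

*(a) If $s\in U$, the solution has finitely many arcs and is an exponential polynomial on each of them.*

*(b) If $s\notin U$, the solution chatters. It fails to be $C^2$ at infinitely many points, and it has no multiplier of bounded variation.*

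*(c) Deleting the first constraint preserves (H1) and (H2). It leaves the optimal value unchanged if and only if $s\notin U$.*

**Proof.** Fix a rational $\varepsilon$ small enough for Sections 4 and 5. The cost matrix of $M(s)$ has a rational square root, since $\eta=\varepsilon^6$. By Lemma 4.1, Proposition 2.3 applies. By uniqueness, deleting a constraint preserves the optimal value exactly when it preserves the solution. It therefore suffices to study $M(s)$ and $M^-(s)$.

The solution of $M^-(s)$ has $\zeta\equiv0$ and $h\equiv0$. By Lemma 5.3, it satisfies $\zeta\ge\sigma$ if and only if $s\notin U$. This proves (c).

If $s\notin U$, that solution also solves $M(s)$, and Lemma 5.1 applies to it. On successive intervals $J_n$, the function $\ddot u=y^{(4)}$ is alternately at most $-0.99$ and at least $0.99$. So $u$ is not $C^2$ near any $t_n$ with $n\ge1$, and Proposition 2.2 rules out finitely many arcs. By Lemma 4.1(d), every multiplier satisfies $w_{\varphi_0}-w_{\varphi_1}=\eta u-\ddot u$. This function does not agree a.e. with any function of bounded variation, which proves (b).

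Let $s\in U$, and suppose that the solution of $M(s)$ has $hy\equiv0$. Since $h$ is nonnegative and nondecreasing, Lemma 5.1 gives $h=0$ on $[0,t_*]$. Hence $\sigma_+=\zeta=0$ on that interval, contrary to Lemma 5.3. Thus $hy\not\equiv0$, and (a) follows from Lemma 5.4 and Proposition 2.2. $\square$

**Corollary 6.2.** *For each $d$ there are fixed integer matrices $B,K$ and a rational vector $a$ with the following property. For every relatively open $U\subset[0,1]^d$, the conclusions of Theorem 6.1 hold for some real affine map $c(s)$.*

**Proof.** Enumerate all cubes (6) effectively as $C_1,C_2,\dots$. Consider the intervals of level $j$ in the construction of the ternary Cantor set whose $j$th digit is $2$. Let $O_j\subset[0,1]$ be the open $3^{-j}/2$-neighborhood of their union.

The set $\bigcup_jC_j\times O_j$ is effectively open in $[0,1]^{d+1}$. Its section at the last coordinate
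$$\sum_{j:\,C_j\subset U}2\cdot3^{-j}$$
is $U$. Apply Theorem 6.1 to this set. $\square$

**Corollary 6.3.** *Consider problems (1) with rational data satisfying (H1) and (H2).*

*(a) No algorithm decides whether the solution has finitely many arcs, or whether it is analytic outside a finite set. This holds even for certain fixed $a,B,K$.*

*(b) No algorithm decides whether two problems have the same optimal value.*

*(c) No computable function of the data bounds the number of maximal arcs of all solutions that have finitely many.*

**Proof.** Let $E$ be a recursively enumerable, nonrecursive set of positive integers. The set
$$U=\bigcup_{n\in E}\big(\tfrac34\,2^{-n},\ \tfrac54\,2^{-n}\big)$$
is effectively open, and $2^{-n}\in U$ exactly when $n\in E$. Theorem 6.1 gives (a) and (b).

For (c), we first note that for rational $s$ the solution $x$ can be computed in $L^2$ to any accuracy. Search through pairs consisting of a feasible rational step function $\tilde x$ and a nonnegative rational step function $\tilde w$. Feasibility is a finite test. The gap between the cost of $\tilde x$ and the Lagrangian dual value of $\tilde w$ is an explicit rational number, and it bounds $\frac12\|\tilde x-x\|_2^2$. Arbitrarily small gaps occur, because the problem is strictly feasible, $x$ is Lipschitz, and a multiplier exists.

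Suppose that a computable bound on the number of arcs existed. The function $\varphi_0-\varphi_1$ is a fixed rational linear form in $x$, and it has a constant sign on each arc. Given $n$, take $s=2^{-n}$. Search for successive rational intervals on which the integrals of this function alternate strictly in sign more often than the bound allows.

For $n\in E$ the search never succeeds. For $n\notin E$ it succeeds, by Lemma 5.1. The complement of $E$ would then be recursively enumerable, a contradiction. $\square$

## 7. Examples

**Example 7.1.** Take $U=\emptyset$ and any $s$. The problem given by Theorem 6.1 satisfies the standing hypotheses of [1]. Its data are constant, zero is feasible for every discretization, and its feasible set is bounded. Yet its Lagrangian dual has no solution of bounded variation, since such a solution would be a multiplier.

The attainment of the dual optimum among functions of bounded variation, asserted in [1, Lemma 4.2 and Remark 5.3], therefore needs further hypotheses. The use of Helly's theorem there requires a bound on the variations of the approximations as well as on their values.

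**Example 7.2.** Enumerate the rational points of $[0,1]$ effectively, and surround the $n$th by an open interval of length $2^{-n}/100$, for $n\ge1$. Let $U$ be the union of these intervals, intersected with $[0,1]$. In the resulting family, the solution has finitely many arcs for every rational $s$. It chatters for a set of parameters of measure at least $0.99$.

**Example 7.3.** Let $U$ be the complement of the ternary Cantor set in $[0,1]$. The optimal values with and without the first constraint are two convex functions of $s$. By Theorem 6.1(c), they agree precisely on the Cantor set. They cannot both be analytic outside a countable closed set.

## 8. Final Considerations

We have shown that constant data, strong convexity, strict feasibility and Tyndall's sign conditions together give no effective control over the arc structure of the solution. In our rational examples numerical approximation succeeds to any accuracy. Even so, no algorithm can tell whether a description by finitely many analytical pieces exists.

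The construction uses many variables and widely separated weights, and we have not tried to reduce either. The active rows are linearly dependent at the zeros of the clock, which is what allows the multipliers to jump.

Two questions are left open. What is the smallest number of variables for which chattering in (1) is undecidable? Is it undecidable, under (H1) and (H2), whether the optimal value is at most a given rational number? Corollary 6.3(b) compares two optimal values and does not settle this.

## References

[1] Andreani, R., Gonçalves, P. S. and Silva, G. N., *Discrete approximations for strict convex continuous time problems and duality*, Computational and Applied Mathematics, Vol. 23, pp. 81-105, 2004.

[2] Asarin, E. and Maler, O., *Achilles and the tortoise climbing up the arithmetical hierarchy*, Journal of Computer and System Sciences, Vol. 57, pp. 389-398, 1998.

[3] Berkovitz, L. D. and Pollard, H., *A non-classical variational problem arising from an optimal filter problem*, Archive for Rational Mechanics and Analysis, Vol. 26, pp. 281-304, 1967.

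[4] Branicky, M. S., *Universal computation and other capabilities of hybrid and continuous dynamical systems*, Theoretical Computer Science, Vol. 138, pp. 67-100, 1995.

[5] Brunovský, P., *Regular synthesis for the linear-quadratic optimal control problem with linear control constraints*, Journal of Differential Equations, Vol. 38, pp. 344-360, 1980.

[6] Fijalkow, N., Ouaknine, J., Pouly, A., Sousa-Pinto, J. and Worrell, J., *On the decidability of reachability in linear time-invariant systems*, Proceedings of HSCC, 2019; arXiv:1802.06575.

[7] Fuller, A. T., *Relay control systems optimized for various performance criteria*, Proceedings of the First IFAC Congress, Moscow, 1960.

[8] Koiran, P., Cosnard, M. and Garzon, M., *Computability with low-dimensional dynamical systems*, Theoretical Computer Science, Vol. 132, pp. 113-128, 1994.

[9] Löfberg, J., *The global asymptotic stability problem for linear MPC is undecidable*, arXiv:2609.09930, 2026.

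[10] Minsky, M. L., *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[11] Pólya, G., *On the mean-value theorem corresponding to a given linear homogeneous differential equation*, Transactions of the American Mathematical Society, Vol. 24, pp. 312-324, 1922.

[12] Pullan, M. C., *Forms of optimal solutions for separated continuous linear programs*, SIAM Journal on Control and Optimization, Vol. 33, pp. 1952-1977, 1995.

[13] Robbins, H., *Junction phenomena for optimal control with state-variable inequality constraints of third order*, Journal of Optimization Theory and Applications, Vol. 31, pp. 85-99, 1980.

[14] Siegelmann, H. T. and Sontag, E. D., *On the computational power of neural nets*, Journal of Computer and System Sciences, Vol. 50, pp. 132-150, 1995.

[15] Turakainen, P., *Generalized automata and stochastic languages*, Proceedings of the American Mathematical Society, Vol. 21, pp. 303-309, 1969.

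[16] Tyndall, W. F., *A duality theorem for a class of continuous linear programming problems*, Journal of the Society for Industrial and Applied Mathematics, Vol. 13, pp. 644-666, 1965.

[17] Wen, C.-F., Lur, Y.-Y. and Lu, T.-H., *Continuous-time quadratic programming problems: approximate solutions and error estimation*, Taiwanese Journal of Mathematics, Vol. 16, pp. 579-604, 2012.
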